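# A short proof of the Takahashi–Wong–Yao theorem on common solutions of monotone inclusion, fixed point and equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a generalized hybrid mapping and $A$ an inverse strongly monotone mapping on a closed convex subset $C$ of a real Hilbert space, and let $B$ and $W$ be maximal monotone operators with domains in $C$. Assuming that $F(S)\cap(A+B)^{-1}0\cap W^{-1}0$ is nonempty, Takahashi, Wong and Yao proved that a Halpern-type iteration with suitable parameters converges strongly to the solution of a strongly monotone variational inequality over this set. We give a short, self-contained proof of their full theorem from one inequality and one subsequence. It needs no preliminary bound on the iterates, no division into cases, and neither Xu's nor Maingé's lemma. It also shows that their conditions $\sum\alpha_n=\infty$ and $\limsup\beta_n<1$ can be replaced by $\sum(1-\beta_n)\alpha_n=\infty$.

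**MSC:** 47H05; 47H10; 47J25

**Keywords:** generalized hybrid mapping; maximal monotone operator; resolvent; Halpern iteration; strong convergence; equilibrium problem

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Following Kocourek, Takahashi and Yao [1], we say that $S:C\to H$ is *generalized hybrid* if, for some $\xi,\eta\in\mathbb R$,

$$\xi\|Sx-Sy\|^2+(1-\xi)\|x-Sy\|^2\le\eta\|Sx-y\|^2+(1-\eta)\|x-y\|^2,\quad\forall x,y\in C.\tag{1.1}$$

The choices $(\xi,\eta)=(1,0)$ and $(2,1)$ give the nonexpansive and the nonspreading mappings. We write $F(S)$ for the fixed point set of $S$.

Halpern [2] and Wittmann [3] proved strong convergence of an anchored iteration for nonexpansive mappings. Kurokawa and Takahashi [4] treated nonspreading mappings by means of Cesàro averages. Takahashi, Wong and Yao [5, Theorem 10] then obtained the following result, which needs no such averages.

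**Theorem 1** ([5]) *Let $A:C\to H$ be $\alpha$-inverse strongly monotone with $\alpha>0$, and let $S:C\to H$ be generalized hybrid. Let $B$ and $W$ be maximal monotone operators on $H$ with domains in $C$ and resolvents $J_\lambda=(I+\lambda B)^{-1}$ and $T_r=(I+rW)^{-1}$. Let $g:H\to H$ be a $k$-contraction with $0<k<1$, and let $V:H\to H$ be $\overline\gamma$-strongly monotone and $L$-Lipschitzian with $\overline\gamma,L>0$. Assume that*

$$\Omega:=F(S)\cap(A+B)^{-1}0\cap W^{-1}0\ne\emptyset,\qquad 0<\mu<\frac{2\overline\gamma}{L^2},\qquad 0<\gamma<\frac{\overline\gamma-L^2\mu/2}{k}.$$

*Starting from any $x_1\in H$, define*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)\bigl\{\alpha_n\gamma g(x_n)+(I-\alpha_nV)SJ_{\lambda_n}(I-\lambda_nA)T_{r_n}x_n\bigr\},\tag{1.2}$$

*where $\alpha_n,\beta_n\in(0,1)$ and $\lambda_n,r_n>0$ satisfy*

$$\alpha_n\to0,\qquad\liminf_{n\to\infty}\beta_n>0,\qquad\liminf_{n\to\infty}r_n>0,\qquad0<a\le\lambda_n\le b<2\alpha,\tag{1.3}$$

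$$\sum_{n=1}^\infty\alpha_n=\infty,\qquad\limsup_{n\to\infty}\beta_n<1.\tag{1.4}$$

*Then $\{x_n\}$ converges strongly to the unique fixed point $z_0$ of $P_\Omega(I-V+\gamma g)$. This point is also the unique solution in $\Omega$ of*

$$\langle(V-\gamma g)z_0,q-z_0\rangle\ge0,\quad\forall q\in\Omega.\tag{1.5}$$

The proof in [5] first bounds the iterates and then distinguishes two cases, according to whether $\|x_n-z_0\|$ is monotone. One case uses Xu's lemma [6] and the other Maingé's lemma [7]. In each, several residuals are shown to vanish one after another.

There are more economical routes to results of this type. Aoyama, Kimura and Kohsaka [8], Aoyama and Kohsaka [9] and Cegielski [10] proved general theorems for sequences of strongly quasi-nonexpansive mappings, and Aoyama [11] used [8] to shorten other proofs. The convergence argument then lies inside the general theorem; in [8] it again consists of a bound on the iterates, the same two lemmas and two cases. Saejung and Yotkaew [12] combined the two cases into one lemma on real sequences; see [13, Lemma 3.1] for a recent relative. One can also avoid cases by dividing the residuals by $\alpha_n$ before applying Xu's lemma. We recall this device from the literature on split feasibility problems and borrow the division, but cannot name its first appearance. In the versions known to us, these arguments still begin by bounding the iterates.

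In this paper we prove Theorem 1 from a single inequality, (3.4), obtained by expanding two squares about $x_{n+1}$. It holds for every $n$, and its constants involve no bound on the iterates. At steps where $\|x_n-z_0\|^2$ decreases slowly or not at all, it bounds the next iterate, controls all the residuals at once and supplies the final contradiction.

The way we select those steps is not new. It is the contrapositive of an elementary principle stated by Kohlenbach and Powell [14, Lemma 3.4] in work on accretive operators, and it resembles Maingé's choice of a last index [7]. We include its short proof. Our contribution is inequality (3.4) and the resulting proof of Theorem 1.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone* if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

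Such a mapping is monotone and $1/\alpha$-Lipschitzian.

We use the following textbook facts [15]. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and $z=P_Dx$ if and only if $z\in D$ and $\langle x-z,q-z\rangle\le0$ for all $q\in D$. By Minty's theorem, a monotone operator $Q$ is maximal if and only if $I+rQ$ is onto for some, equivalently every, $r>0$. Its resolvent is then nonexpansive, and $u=(I+rQ)^{-1}x$ satisfies

$$\|u-z\|^2\le\|x-z\|^2-\|x-u\|^2,\quad\forall z\in Q^{-1}0.\tag{2.1}$$

For maximal monotone $Q$, we have $0\in Qp$ if and only if $\langle q-p,v\rangle\ge0$ whenever $v\in Qq$. Hence $Q^{-1}0$ is closed and convex. Passing to the limit in $\langle q-p_n,v-v_n\rangle\ge0$ also gives

$$p_n\rightharpoonup p,\quad v_n\in Qp_n,\quad v_n\to0\quad\Longrightarrow\quad0\in Qp.\tag{2.2}$$

The next two lemmas are known (see [1, 16] and [15]). We prove them to keep the argument self-contained.

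**Lemma 2** *Let $S:C\to H$ be generalized hybrid.*

(i) *$F(S)=\{p\in C:\|Sy-p\|\le\|y-p\|\text{ for all }y\in C\}$, and this set is closed and convex.*

(ii) *If $w_n\in C$, $w_n\rightharpoonup p$ and $w_n-Sw_n\to0$, then $p\in F(S)$.*

*Proof* (i) For one inclusion take $x=p=Sp$ in (1.1); for the other take $y=p$. After squaring, each condition $\|Sy-p\|\le\|y-p\|$ is an affine inequality in $p$, so the set is closed and convex.

(ii) Since $C$ is weakly closed, $p\in C$. Take $x=w_n$ and $y=p$ in (1.1). As $\{w_n\}$ is bounded, replacing $Sw_n$ by $w_n$ changes each side by $o(1)$. Thus $\|w_n-Sp\|^2\le\|w_n-p\|^2+o(1)$, that is,

$$\|p-Sp\|^2+2\langle w_n-p,p-Sp\rangle\le o(1).$$

In the limit, $Sp=p$. □

**Lemma 3** *Let $A$, $B$ and $J_\lambda$ be as in Theorem 1.*

(i) *$A+B$ is maximal monotone.*

(ii) *If $u\in C$, $\lambda>0$, $w=J_\lambda(u-\lambda Au)$ and $z\in(A+B)^{-1}0$, then*

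$$\|w-z\|^2\le\|u-z\|^2-\Bigl(1-\frac{\lambda}{2\alpha}\Bigr)\|u-w\|^2.$$

*Proof* (i) The sum is monotone. For $f\in H$, the mapping $x\mapsto J_{\alpha/2}(f-\frac\alpha2Ax)$ is a $\frac12$-contraction of $C$ into itself. Its fixed point satisfies $f\in x+\frac\alpha2(A+B)x$, so Minty's theorem applies.

(ii) Since $(u-w)/\lambda-Au\in Bw$ and $-Az\in Bz$, monotonicity of $B$ gives

$$\frac1\lambda\langle u-w,w-z\rangle\ge\langle Au-Az,w-z\rangle\ge\alpha\|Au-Az\|^2-\|Au-Az\|\,\|u-w\|\ge-\frac{\|u-w\|^2}{4\alpha}.$$

Insert this into $\|u-z\|^2=\|w-z\|^2+\|u-w\|^2+2\langle u-w,w-z\rangle$. □

## 3 Strong convergence theorem

The hypotheses of Theorem 1 imply $\gamma k<\overline\gamma$ and $\sum(1-\beta_n)\alpha_n=\infty$. The following theorem therefore contains it.

**Theorem 4** *Let $A,B,W,S,g,V$ and $\Omega\ne\emptyset$ be as in Theorem 1, and let $0<\gamma<\overline\gamma/k$. Let $x_1\in H$ and define $\{x_n\}$ by (1.2), where $\alpha_n,\beta_n\in(0,1)$ and $\lambda_n,r_n>0$ satisfy (1.3) and*

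$$\sum_{n=1}^\infty(1-\beta_n)\alpha_n=\infty.$$

*Then $P_\Omega(I-V+\gamma g)$ has a unique fixed point $z_0$, this point is the unique solution in $\Omega$ of (1.5), and $x_n\to z_0$.*

*Proof* The set $\Omega$ is closed and convex by Lemmas 2(i) and 3(i). The mapping $G=V-\gamma g$ is strongly monotone with constant $\sigma=\overline\gamma-\gamma k>0$ and Lipschitzian with constant $K=L+\gamma k$. For every $s>0$, the fixed points of $P_\Omega(I-sG)$ are exactly the solutions in $\Omega$ of (1.5). For $s=\sigma/K^2$, this mapping is a contraction with constant $(1-\sigma^2/K^2)^{1/2}$. This proves the assertions about $z_0$.

*The inequality.* Put

$$u_n=T_{r_n}x_n,\qquad w_n=J_{\lambda_n}(u_n-\lambda_nAu_n),\qquad y_n=Sw_n,\qquad h_n=Vy_n-\gamma g(x_n),$$

and let $t_n=(1-\beta_n)\alpha_n$ and $\Gamma_n=\|x_n-z_0\|^2$. Define $\rho_n\ge0$ by

$$\rho_n^2=\|w_n-u_n\|^2+\|u_n-x_n\|^2+\|x_n-x_{n+1}\|^2+\|x_{n+1}-y_n\|^2.$$

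Let $c=\min\{1-b/(2\alpha),\ \inf_n\beta_n\}$, so that $0<c<1$. By Lemma 2(i), Lemma 3(ii) and (2.1),

$$\|y_n-z_0\|^2\le\|w_n-z_0\|^2\le\Gamma_n-\|u_n-x_n\|^2-c\|w_n-u_n\|^2.\tag{3.1}$$

The recursion (1.2) says that $\beta_n(x_n-x_{n+1})+(1-\beta_n)(y_n-x_{n+1})=t_nh_n$. Expanding $\|x_n-z_0\|^2$ and $\|y_n-z_0\|^2$ about $x_{n+1}$, we therefore get

$$\begin{aligned}\beta_n\Gamma_n+(1-\beta_n)\|y_n-z_0\|^2={}&\Gamma_{n+1}+\beta_n\|x_n-x_{n+1}\|^2+(1-\beta_n)\|y_n-x_{n+1}\|^2\\&+2t_n\langle h_n,x_{n+1}-z_0\rangle.\end{aligned}$$

Together with (3.1) and $\beta_n\ge c(1-\beta_n)$, this gives

$$\Gamma_n-\Gamma_{n+1}\ge c(1-\beta_n)\rho_n^2+2t_n\langle h_n,x_{n+1}-z_0\rangle.\tag{3.2}$$

Since $\|h_n-Gx_{n+1}\|\le L\|y_n-x_{n+1}\|+\gamma k\|x_n-x_{n+1}\|\le K\rho_n$, strong monotonicity of $G$ yields

$$2\langle h_n-Gz_0,x_{n+1}-z_0\rangle\ge2\sigma\Gamma_{n+1}-2K\rho_n\sqrt{\Gamma_{n+1}}\ge\sigma\Gamma_{n+1}-\frac{K^2}{\sigma}\rho_n^2.\tag{3.3}$$

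Set $M_n=c/\alpha_n-K^2/\sigma$, so that $M_n\to\infty$. By (3.2) and (3.3), for every $n$,

$$\frac{\Gamma_n-\Gamma_{n+1}}{t_n}\ge M_n\rho_n^2+\sigma\Gamma_{n+1}+2\langle Gz_0,x_{n+1}-z_0\rangle.\tag{3.4}$$

*The subsequence.* Suppose that $\Gamma_n\not\to0$, and choose $\varepsilon>0$ with $\sigma\Gamma_m\ge2\varepsilon$ for infinitely many $m$. Call $n$ *slow* if $\Gamma_n-\Gamma_{n+1}\le\varepsilon t_n$. There are infinitely many slow indices, because $\Gamma_n\ge0$ and $\sum t_n=\infty$. At every other index $\Gamma$ decreases, so the last slow index $n<m$ satisfies $\Gamma_{n+1}\ge\Gamma_m$, and this index tends to infinity with $m$. Hence there is an infinite set $E$ of slow indices with $\sigma\Gamma_{n+1}\ge2\varepsilon$. Discarding finitely many, we may assume that $M_n>0$ on $E$.

For $n\in E$, (3.4) gives

$$M_n\rho_n^2+\sigma\Gamma_{n+1}+2\langle Gz_0,x_{n+1}-z_0\rangle\le\varepsilon.\tag{3.5}$$

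The last term on the left is at least $-2\|Gz_0\|\sqrt{\Gamma_{n+1}}$. Thus $\Gamma_{n+1}$ and $M_n\rho_n^2$ are bounded on $E$, and so $\rho_n\to0$ along $E$. Passing to an infinite subset of $E$, we may assume that $x_{n+1}\rightharpoonup p$. Then, along $E$, we have $u_n\rightharpoonup p$ and $w_n\rightharpoonup p$, and the three vectors

$$w_n-Sw_n,\qquad\frac{x_n-u_n}{r_n}\in Wu_n,\qquad\frac{u_n-w_n}{\lambda_n}-Au_n+Aw_n\in(A+B)w_n$$

have norms $O(\rho_n)$, by (1.3) and the Lipschitz continuity of $A$. Lemma 2(ii), and (2.2) applied to $W$ and $A+B$, show that $p\in\Omega$.

On the other hand, (3.5) and $\sigma\Gamma_{n+1}\ge2\varepsilon$ give $2\langle Gz_0,x_{n+1}-z_0\rangle\le-\varepsilon$ on $E$. Hence $\langle Gz_0,p-z_0\rangle<0$, which contradicts (1.5). □

## 4 Applications

The applications in [5] follow by the same substitutions as there, now without the condition $\limsup\beta_n<1$. We record two. Let $N_C$ be the normal cone operator of $C$. It is maximal monotone, its domain and zero set are $C$, and all its resolvents equal $P_C$ [15].

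**Theorem 5** *Let $S:C\to C$ be generalized hybrid with $F(S)\ne\emptyset$, and let $u,x_1\in C$. Suppose that $\alpha_n,\beta_n\in(0,1)$ satisfy $\alpha_n\to0$, $\liminf\beta_n>0$ and $\sum(1-\beta_n)\alpha_n=\infty$. Then the sequence*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)\{\alpha_nu+(1-\alpha_n)Sx_n\}$$

*converges strongly to $P_{F(S)}u$.*

*Proof* The sequence stays in $C$. Apply Theorem 4 with $A=0$, $B=W=N_C$, $V=I$, $g\equiv u$, $k=\frac12$ and $\alpha=\overline\gamma=L=\gamma=\lambda_n=r_n=1$. □

Next, let $f:C\times C\to\mathbb R$ satisfy the following conditions for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Put $EP(f)=\{x\in C:f(x,y)\ge0\text{ for all }y\in C\}$. By [17], there is a maximal monotone operator $A_f$ with domain in $C$ and zero set $EP(f)$ such that, for $x\in H$ and $r>0$, the point $(I+rA_f)^{-1}x$ is the unique $u\in C$ with $f(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$.

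**Theorem 6** *Let $S,g,V,\gamma,\{\alpha_n\},\{\beta_n\}$ and $\{r_n\}$ be as in Theorem 4. Let $f$ satisfy (A1)–(A4), and assume that $F(S)\cap EP(f)\ne\emptyset$. From $x_1\in H$, define $u_n\in C$ and $x_{n+1}$ by*

$$f(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,$$

$$x_{n+1}=\beta_nx_n+(1-\beta_n)\{\alpha_n\gamma g(x_n)+(I-\alpha_nV)Su_n\}.$$

*Then $\{x_n\}$ converges strongly to the unique fixed point of $P_{F(S)\cap EP(f)}(I-V+\gamma g)$.*

*Proof* Apply Theorem 4 with $A=0$, $B=N_C$, $W=A_f$ and $\alpha=\lambda_n=1$. □
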